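# The Approximation Complexity of Extreme-Case Distorted Utility under Moment Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case expected utility is a concave function of the prescribed moments, which is why moment duality can compute it. Concavity is lost when a distortion reweights the quantile levels, and we determine how much is lost. Take any continuous utility of unit total variation, any distortion, and any $d$ generalized moments. The worst-case distorted utility is uniformly within $\varepsilon$ of a maximum of $2^{O(\min\{\sqrt{d/\varepsilon},\,1/\varepsilon\})}$ concave functions of the moments, and this exponent has the optimal order for every $d\ge2$. Under mean–variance information, we compute a globally $\varepsilon$-optimal distribution with exactly the prescribed moments in time $2^{O(1/\sqrt\varepsilon)}$ times a polynomial. The exponent is optimal under the Exponential Time Hypothesis, already for tiered service credits charged at finitely many percentiles. The square root comes from a cover of the monotone cone by brackets that may have large area but have a small duality gap.

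## 1. Introduction

A contract that charges tiered credits at several percentiles of an uncertain load transforms the outcome and also reweights its ranks. If the load has quantile function $q$, the liability is the distorted utility (DU)

$$
\Psi(q):=\int_0^1U(q(u))\,\mathrm d\varphi(u). \tag{1}
$$

Li, Peng, Shao, and Teo (2026) study the extreme values of (1) under moment constraints when neither $U$ nor $\varphi$ is convex or concave. They derive necessary optimality conditions and construct stationary points by isotonic projection. A robust decision, however, needs an upper bound that holds for every admissible distribution, and a stationary point gives only a lower bound.

This paper asks how many convex problems it takes to find the global worst case. In the two classical special cases, one is enough. For $\varphi(u)=u$, the problem is linear in the law. For $U(x)=x$ under mean–variance information, the value is $\mu+C_\varphi\sigma$, which is concave in the first two moments. For a general pair, enumerating a grid fine enough to resolve the objective within $\varepsilon$ produces $2^{O(1/\varepsilon)}$ cases. We show that the true order, under mean–variance information, is $2^{\Theta(1/\sqrt\varepsilon)}$.

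**Literature review.** The first related stream identifies cases in which the problem is convex. It includes moment duality (Popescu 2005), envelope reductions (Shao and Zhang 2024, Cai et al. 2025, Pesenti et al. 2025), and variational theories for spectral risk (Gao et al. 2026) and concave utility (Chen and Xu 2026). The revised version of Li et al. (2026) obtains global solutions for convex piecewise-linear losses under explicit conditions. Jin et al. (2025) give convergent bounds for finite-state rank-dependent models under divergence ambiguity. We know of no earlier complexity bound, upper or lower, for the general moment problem (Table 1).

| Reference | Distortion | Utility | Guarantee |
|---|---|---|---|
| Popescu (2005) | identity | general | exact duality |
| Shao and Zhang (2024), Pesenti et al. (2025) | general | identity | exact value |
| Cai et al. (2025) | restricted | concave | convex reformulation |
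| Gao et al. (2026) | convex | identity | global optimality conditions |
| Li et al. (2026) | general | locally Lipschitz | necessary conditions; global in special cases |
| This paper | general | bounded variation | global within $\varepsilon$, optimal exponent |

*Table 1. Guarantees for extreme-case DU under moment information.*

The second stream supplies our tools. Aubin and Ekeland (1976) bound the duality gap of a separable problem in proportion to its number of constraints. Theorem 1 is an analogue for quantile functions, whose values are coupled by monotonicity. Yang and Yang (2025) describe the extreme points of relaxations like ours as mixtures of nested sets. We round such mixtures using the theorem of Hobby and Rice (1965) and the digit-by-digit scheme of Lovász et al. (1986); see also Stromquist and Woodall (1985).

Our unconditional lower bound uses the midpoint argument of Lubin et al. (2022). Our reduction is in the spirit of the hardness of knapsack with two budgets (Magazine and Chern 1984), although here a single quantile function determines both budgets.

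**Contributions.** We prove three results.

(1) *The number of concave pieces.* We find its logarithm up to an absolute constant, jointly in the accuracy and the number of moments (Theorem 2). This result uses no complexity hypothesis.

(2) *A global algorithm.* Under mean–variance information, $2^{O(1/\sqrt\varepsilon)}$ times polynomially many convex quadratic programs yield an $\varepsilon$-optimal distribution (Theorem 3). The accuracy does not depend on the slopes of $U$ or the atoms of $\varphi$.

(3) *A matching hardness result.* The stress-ladder problem of Li et al. (2026) is NP-hard and has no fully polynomial approximation scheme unless P = NP. Under the Exponential Time Hypothesis (ETH), the exponent in (2) is optimal (Theorem 4).

Section 2 states the problem. Section 3 presents the structural results. Section 4 gives the algorithm, the hard instances, and an application. Section 5 concludes, and the appendices contain the proofs.

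## 2. Problem Statement

Let $f=(f_1,\dots,f_d):\mathbb R\to\mathbb R^d$ be Borel measurable. Let $\mathsf K$ be the set of nondecreasing functions $q:(0,1)\to\mathbb R$ for which $f\circ q$ is integrable. As in the treatment of atoms by Li et al. (2026), $q$ may take any value between its one-sided limits at a jump. The law of a function on $(0,1)$ is its distribution under Lebesgue measure.

**Definition 1 (Worst-case value).** Put $m(q):=\int_0^1f(q(u))\,\mathrm du$ and

$$
V(b):=\sup\{\Psi(q):q\in\mathsf K,\ m(q)=b\},\qquad \sup\emptyset:=-\infty. \tag{2}
$$

The mean–variance problem has $f(x)=(x,x^2)$ and $b=(\mu,\mu^2+\sigma^2)$.

Replacing $U$ by $-U$ turns the worst case into the best case, so our results cover both.

**Definition 2 (Number of concave pieces).** $N(d,\varepsilon)$ is the least $N$ with the following property. For every $f$ with $d$ components and every $(U,\varphi)$ satisfying Assumptions 1 and 2 below, there are concave functions $G_1,\dots,G_N:\mathbb R^d\to[-\infty,\infty)$ such that

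$$
\Big|V(b)-\max_iG_i(b)\Big|\le\varepsilon\qquad\text{for all }b\in m(\mathsf K).
$$

The functions $G_i$ are otherwise arbitrary. A lower bound on $N$ therefore applies to every reformulation as a finite family of convex programs that are jointly convex in $b$ and their decision variables.

## 3. Main Results

We use two assumptions throughout.

**Assumption 1.** $U:\mathbb R\to\mathbb R$ is continuous and has total variation one. We normalize $U(-\infty)=0$ and write $\nu:=|\mathrm dU|$, an atomless probability measure.

**Assumption 2.** $\mathrm d\varphi$ is a probability measure on $(0,1)$. We write $\varphi[C]$ for the mass of a set $C$.

The utility need not be monotone, and the distortion may have atoms and a singular part. For a capped increasing loss, Assumption 1 expresses errors as a fraction of the cap.

**Definition 3 (Bracket, area, and thickness).** Let $\underline q\le\overline q$ be nondecreasing extended-real functions on $(0,1)$. Their *bracket* is $B:=\{q\in\mathsf K:\underline q\le q\le\overline q\}$. With $I(u):=[\underline q(u),\overline q(u)]\cap\mathbb R$, define

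$$
\operatorname{area}(B):=\int_0^1\nu(I(u))\,\mathrm d\varphi(u),\qquad
\theta(B):=\sup_{0<c<1}\int_0^1\nu\big(I(u)\cap I(c)\big)\,\mathrm d\varphi(u).
$$

We call $\theta(B)$ the *thickness* of $B$.

The area bounds the oscillation of $\Psi$ over $B$. The thickness counts only the part of the area at outcomes that are admissible at a single rank, and it can be much smaller.

**Proposition 1 (Thin covers).** *Let $k\ge2$ be an integer.*

*(a) $\mathsf K$ is covered by at most $4^{k-1}$ brackets of area at most $2/k$.*

*(b) $\mathsf K$ is covered by a family $\mathcal B_k$ of at most $64^{k-1}$ brackets of thickness at most $3/k^2$.*

*The bounds defining these brackets are explicit step functions that depend only on $(U,\varphi,k)$.*

Part (a) is the classical bracketing estimate for monotone functions (van der Vaart and Wellner 1996, Theorem 2.7.5). Part (b) reaches order $k^{-2}$ with an exponent that is still linear in $k$. Its construction refines a grid wherever the quantile function has a long horizontal or vertical run.

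### 3.1. The duality gap inside a bracket

Let $V_B$ be the value (2) with $q$ restricted to $B$. Its concave envelope is

$$
\widehat V_B(b):=\sup\Big\{\sum_i\alpha_i\Psi(q_i):\ q_i\in B,\ \sum_i\alpha_im(q_i)=b\Big\},
$$

where $(\alpha_i)$ ranges over finite probability vectors. On the relative interior of its domain, this is the Lagrangian dual

$$
\min_{\lambda\in\mathbb R^d}\Big\{\lambda\cdot b+\sup_{q\in B}\big[\Psi(q)-\lambda\cdot m(q)\big]\Big\}.
$$

The next two lemmas replace a mixture by a single quantile function with the same moments. We apply (1) and the map $m$ also to functions that are not monotone.

**Lemma 1 (Rearrangement).** *Let $B$ be a bracket.*

*(a) Every finite mixture of laws of members of $B$ is the law of a member of $B$.*

*(b) Let $\underline q\le h\le\overline q$, with $f\circ h$ integrable. Suppose that $h$ is nondecreasing on every interval that avoids the points $c_1,\dots,c_r\in(0,1)$. Then some $h^*\in B$ has the law of $h$ and satisfies $|\Psi(h^*)-\Psi(h)|\le r\,\theta(B)$.*

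**Lemma 2 (Halving).** *For any $q_1,\dots,q_{2M}\in B$, there are $q'_1,\dots,q'_M\in B$ with the same average moment vector such that*

$$
\frac1M\sum_{i=1}^M\Psi(q'_i)\ \ge\ \frac1{2M}\sum_{i=1}^{2M}\Psi(q_i)-\frac{d\,\theta(B)}{2M}.
$$

All $M$ pairs are merged with $d$ cuts in total. The losses from repeated halving therefore form a geometric series.

**Theorem 1 (Duality gap).** *For every bracket $B$ and every $b$,*

$$
V_B(b)\le\widehat V_B(b)\le V_B(b)+\min\{d\,\theta(B),\operatorname{area}(B)\}.
$$

**Remark 1 (Sharpness).** The factor $d$ cannot be reduced. Let $U$ rise linearly from 0 to 1 on $[0,d]$. Put mass $1/d$ at each $p_a=a/(d+1)$, and let $f_a(x)=\mathbf 1\{x>a-1\}$, for $a=1,\dots,d$. Take $I(u)=\{0\}$ below $p_1$ and $I(u)=[a-1,a]$ on $[p_a,p_{a+1})$, where $p_{d+1}=1$. Then $\theta(B)=d^{-2}$.

Mix $\overline q$ and $\underline q$ with weights $t$ and $1-t$, where $t<1$. Any single member of $B$ with the resulting moments has $q(p_a)=a-1$ for all $a$. The gap is thus at least $t/d=t\,d\,\theta(B)$.

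### 3.2. The number of concave pieces

Proposition 1 and Theorem 1 give the bounds

$$
V(b)\le\max_{B\in\mathcal B_k}\widehat V_B(b)\le V(b)+\frac{3d}{k^2}. \tag{3}
$$

The middle term is a valid upper bound on the worst case at every $k$. It converges quadratically, with no smoothness assumption or constraint qualification. No other decomposition has a smaller exponent, up to a constant factor.

**Theorem 2 (Number of concave pieces).** *For all $d\ge2$ and $0<\varepsilon\le1/128$,*

$$
\frac1{500}\min\Big\{\sqrt{\frac d\varepsilon},\frac1\varepsilon\Big\}\ \le\ \log_2N(d,\varepsilon)\ \le\ 11\min\Big\{\sqrt{\frac d\varepsilon},\frac1\varepsilon\Big\}.
$$

*The lower bound holds for increasing piecewise-linear utilities and finitely supported $\mathrm d\varphi$. If the moments are restricted to be $f(x)=(x,\dots,x^d)$, the logarithm of the number of pieces still has order $1/\sqrt\varepsilon$ for every fixed $d\ge2$.*

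In particular, a mixed-binary convex formulation of $V$ with uniform error $\varepsilon$ needs $\Omega(1/\sqrt\varepsilon)$ binary variables in the worst case, even under mean–variance information. The theorem also shows that the advantage over grid enumeration lasts until $d$ has order $1/\varepsilon$.

## 4. Solution algorithm, hard instances, and an application

The computational results concern the mean–variance problem. An instance consists of rational $\mu$ and $\sigma^2>0$ and piecewise-linear $U$ and $\varphi$ with rational data; $\varphi$ may jump. We write $|\mathcal I|$ for the encoding length of the instance and $V$ for its value.

### 4.1. Implementation via convex quadratic programs

Set $k:=\lceil\sqrt{11/\varepsilon}\,\rceil$ and $L:=k^2$, and fix $B\in\mathcal B_k$. We use the following discretization.

- The *nodes* are the ranks at which the constraints defining $B$ are imposed, together with the $i/L$-quantiles of $\mathrm d\varphi$, $0<i<L$.
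- The *levels* are the finite bounds in those constraints, the $j/L$-quantiles of $\nu$, $0<j<L$, and the breakpoints of $U$.
- A *piece* is a single node or an open interval between consecutive nodes, including the two end intervals.
- A *band* is a closed interval between consecutive levels, including the two half-lines.

The interval $I(u)$ is constant on each piece $C$, and we denote it by $I(C)$. The utility is affine on each band.

**Lemma 3 (One free plateau).** *For every feasible $q\in B$, there is $\tilde q\in B$ with mean $\mu$, variance at most $\sigma^2$, and $\Psi(\tilde q)\ge\Psi(q)-2/L$, of the following form. It equals some real number $\ell$ on a nonempty run of consecutive pieces, and on each other piece it equals a level different from $\ell$.*

Fix a run $Z$ and a band $J=[x^-,x^+]$. Form a layered graph whose layers are the pieces outside $Z$, in order. The vertices of layer $C$ are the levels $x\in I(C)$, restricted to $x\le x^-$ on the left of $Z$ and to $x\ge x^+$ on its right. An arc joins $x$ to each $x'\ge x$ in the next layer.

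Let $y_{C,x}$ be the amount of a unit flow through this graph that passes the vertex $(C,x)$. For a target $v$, consider the convex quadratic program

$$
\begin{aligned}
\min_{y,\ell}\quad&|Z|\,\ell^2+\sum_{C,x}|C|\,x^2y_{C,x}\\
\text{subject to}\quad&|Z|\,\ell+\sum_{C,x}|C|\,x\,y_{C,x}=\mu,\\
&\varphi[Z]\,U(\ell)+\sum_{C,x}\varphi[C]\,U(x)\,y_{C,x}\ge v,\\
&\ell\in J\cap\bigcap_{C\subseteq Z}I(C),
\end{aligned} \tag{4}
$$

where $|\cdot|$ denotes length.

**Algorithm 1 (Global extreme-case DU).**

1. Solve (4) for every $B\in\mathcal B_k$, run $Z$, band $J$, and target $v\in L^{-1}\mathbb Z\cap[-1,1]$. Accept the program if its minimum is at most $\mu^2+\sigma^2$.
2. Take an accepted program with the largest target. Decompose its flow into a mixture of staircases.
3. Merge the mixture into one staircase by repeated use of Lemma 2.
4. Restore the variance $\sigma^2$ by moving two small tails outward.

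**Theorem 3 (Global algorithm).** *For $0<\varepsilon<1$, Algorithm 1 runs in time $2^{O(1/\sqrt\varepsilon)}|\mathcal I|^{O(1)}$. It returns a rational staircase $q$ with mean exactly $\mu$, variance exactly $\sigma^2$, and*

$$
\Psi(q)\le V\le\Psi(q)+\varepsilon.
$$

### 4.2. Hard instances

One construction underlies both lower bounds. It gives each of $n$ percentiles a choice between two adjacent tiers. Every upward choice adds the same amount to the objective, and the same amount to the second moment, so only the mean distinguishes the choices.

Let $a_1,\dots,a_n$ be positive integers, with $n\ge2$, and write $a(S):=\sum_{i\in S}a_i$. Set

$$
A:=1+2\sum_ia_i,\quad R:=100n^4,\quad\kappa:=\frac1{4n},\quad\zeta:=\frac{\kappa}{RA},\quad\eta:=\frac{\zeta^2}{32n}.
$$

Starting from $x_0:=0$, define

$$
w_i:=\frac1R\Big(\Big\lceil\frac R{2i-1}\Big\rceil+\frac{a_i}A\Big),\quad
x_i:=\frac1{w_i}-x_{i-1},\quad
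\pi_i:=\frac{\kappa}{x_i^2-x_{i-1}^2},\quad
p_i:=1-\sum_{j\ge i}\pi_j.
$$

Appendix B.3 checks that $0<x_1<\dots<x_n\le2n$ and $\frac12\le p_1<\dots<p_{n+1}=1$.

Let $U_0$ start at zero, rise linearly by $1/n$ on each interval $[x_j-\eta,x_j]$, and be constant elsewhere. Let $\mathrm d\varphi_0$ put mass $1/n$ at each of $p_1,\dots,p_n$. Denote the resulting DU by $\Psi_0$.

For $S\subseteq\{1,\dots,n\}$, define a staircase $g_S$. It vanishes on $(0,p_1)$. On $[p_i,p_{i+1})$, it equals $x_i$ if $i\in S$ and $x_{i-1}$ otherwise. Let $\mu_S$ be its mean, and put

$$
v_r:=\frac1{n^2}\Big(\binom n2+r\Big),\qquad\rho_r:=\sum_i\pi_ix_{i-1}^2+\kappa r.
$$

**Proposition 2 (Rigid staircases).**

*(a) If $|S|=r$, then $\Psi_0(g_S)=v_r$, $\int g_S^2=\rho_r$, and*

$$
\frac{\mu_S-\mu_\emptyset}{\zeta}=A\sum_{i\in S}\Big\lceil\frac R{2i-1}\Big\rceil+a(S). \tag{5}
$$

*(b) Let $q$ be nondecreasing, with $\int q^2=\rho_r$. Then $\Psi_0(q)\le v_r$. If $\Psi_0(q)>v_r-n^{-2}$, then $|\int q-\mu_S|<\zeta/2$ for some $S$ with $|S|=r$.*

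Thus $n$ binary choices are visible at accuracy $n^{-2}$, which is the same trade-off as in (3).

**Theorem 4 (Optimality of the exponent).** *Consider mean–variance instances with an increasing tiered utility and equal distortion weights at finitely many percentiles.*

*(a) Computing $V$ is NP-hard under polynomial-time Turing reductions. Unless P = NP, no algorithm approximates $V$ within additive or relative error $\varepsilon$ in time polynomial in $|\mathcal I|$ and $1/\varepsilon$.*

*(b) Unless ETH fails, no algorithm approximates $V$ within additive error $\varepsilon$ in time $2^{o(1/\sqrt\varepsilon)}|\mathcal I|^{O(1)}$.*

**Remark 2 (Scope).** The ramps of $U_0$ are exponentially narrow, so these instances model credits that rise in steps. The lower bounds concern guarantees that are uniform in the slopes of $U$. They do not exclude polynomial schemes for bounded slopes, or schemes that slightly violate the moment constraints.

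### 4.3. Application: certifying a capacity reservation

In the provisioning model of Li et al. (2026, first version), a reserved capacity must keep the worst-case service credit below a budget $B_0$. The credit is tiered and capped, and it is charged at finitely many percentiles. Normalize the cap to one.

For a proposed capacity, Algorithm 1 either exhibits a scenario with the prescribed moments and liability above $B_0$, or certifies that every such scenario has liability at most $B_0+\varepsilon$. Its running time is polynomial in the numbers of tiers and percentiles.

The instances of Theorem 4 belong to this model, and the witnesses $g_S$ are nonnegative loads. A single isotonic projection takes linear time, as Li et al. observe. Theorem 4 shows that, unless P = NP, no polynomial-time rule can always choose the slopes for which that projection is globally optimal.

## 5. Conclusion

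For a fixed number $d\ge2$ of moments, uniform approximation of the worst-case DU within $\varepsilon$ takes $2^{\Theta(1/\sqrt\varepsilon)}$ concave pieces. Under mean–variance information, the same exponent governs the running time, assuming ETH. The reason is that the duality gap on a bracket is controlled by its thickness, and thin brackets are far less numerous than brackets of small area.

We have not optimized the constants or tested the algorithm numerically. Open questions include the optimal exponent for relative error and an equally fast algorithm with exact constraints on higher power moments.

## Appendix A. Proofs of the structural upper bounds

### A.1. Proof of Proposition 1

Let $\tau$ and $\xi$ be the lower quantile functions of $\mathrm d\varphi$ and $\nu$. Set $\tau(0)=0$, $\tau(1)=1$, $\xi(0)=-\infty$, and $\xi(1)=\infty$. Then $\tau$ maps Lebesgue measure to $\mathrm d\varphi$, and $\nu([\xi(t),\xi(t')])=t'-t$ for $t\le t'$.

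Take a grid $0=s_0<\dots<s_n=1$, $0=t_0<\dots<t_n=1$ on the unit square. A *path* is a sequence $1=j_0\le j_1\le\dots\le j_n=n$. There are $\binom{2n-2}{n-1}\le4^{n-1}$ paths. The *ribbon* of a path consists of the $2n-1$ cells

$$
[s_{i-1},s_i]\times[t_{j-1},t_j],\qquad j_{i-1}\le j\le j_i.
$$

Associate with the path the constraints

$$
\xi(t_{j_i-1})\le q(\tau(s_i))\le\xi(t_{j_i}),\qquad0<i<n.
$$

They define a bracket: $\underline q(u)$ is the largest lower bound imposed at a rank at most $u$, and $\overline q(u)$ is the smallest upper bound imposed at a rank at least $u$. Missing bounds are infinite, and inconsistent paths are discarded. Every $q\in\mathsf K$ lies in the bracket of its *canonical path*, in which $j_i$ is the least $j\ge1$ with $q(\tau(s_i))\le\xi(t_j)$, for $0<i<n$.

For $u\in[\tau(s_{i-1}),\tau(s_i)]$, we have

$$
I(u)\subseteq[\xi(t_{j_{i-1}-1}),\xi(t_{j_i})].
$$

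Substitute $u=\tau(s)$ in Definition 3. The area of the bracket is then at most the Euclidean area of the ribbon. Its thickness is at most the maximum, over $i$, of the area of the ribbon in rows $j_{i-1},\dots,j_i$. Rows strictly between these two meet the ribbon only in column $i$. Consequently,

$$
\theta(B)\le2\,(\text{largest ribbon area in one row})+(\text{largest ribbon area in one column}). \tag{6}
$$

(a) On the uniform grid with $n=k$, each ribbon has area $(2k-1)/k^2\le2/k$.

(b) Fix a ribbon on the uniform $k$-grid. Let it have $\beta_i$ cells in column $i$ and $\gamma_j$ cells in row $j$. These numbers are positive, and $\sum_i\beta_i=\sum_j\gamma_j=2k-1$. Split column $i$ into $\beta_i$ equal columns and row $j$ into $\gamma_j$ equal rows. The result is a fine grid with $n=2k-1$.

Retain the fine ribbons contained in the coarse ribbon. Let $\mathcal B_k$ consist of their brackets, over all coarse ribbons. There are at most $4^{k-1}4^{2k-2}=64^{k-1}$ of them.

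These brackets cover $\mathsf K$. Given $q$, refine the grid according to its canonical coarse path. At each coarse column boundary, the row of its canonical fine path lies within the row of its coarse path. By monotonicity, the whole fine ribbon lies in the coarse ribbon.

A fine column within coarse column $i$ has width $1/(k\beta_i)$. The coarse ribbon has height $\beta_i/k$ there. The fine ribbon therefore has area at most $k^{-2}$ in that column. The same argument applies to rows, and (6) gives $\theta(B)\le3/k^2$. ∎

### A.2. Proof of Lemma 1

For a law $P$, let $P^-$ and $P^+$ be its lower and upper quantile functions. For a function $h$ with $\underline q\le h\le\overline q$, define the pointwise median

$$
h^P:=\operatorname{med}(P^-,h,P^+).
$$

Since $P^+(u)\le P^-(u')$ whenever $u<u'$, the function $h^P$ is nondecreasing. It has law $P$ because $P^-=P^+$ almost everywhere.

Suppose that $P$ is a mixture of laws of functions lying between $\underline q$ and $\overline q$. Each such function is at least $\underline q(u)$ on $[u,1)$ and at most $\overline q(u)$ on $(0,u]$. Hence

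$$
P((-\infty,\underline q(u)))\le u\le P((-\infty,\overline q(u)]).
$$

It follows that $P^+\ge\underline q$ and $P^-\le\overline q$, so $\underline q\le h^P\le\overline q$. Taking any $h\in B$ proves (a).

For (b), let $P$ be the law of $h$ and set $h^*:=h^P$. Fix $x\notin\bigcup_lI(c_l)$. There are no $u<u'$ with $h(u)>x\ge h(u')$. Otherwise some $c_l$ would lie in $[u,u']$, and

$$
\overline q(c_l)\ge h(u)>x\ge h(u')\ge\underline q(c_l),
$$

contrary to the choice of $x$.

If $h(u)>x$, then $h>x$ on $[u,1)$. Thus $P^+(u)\ge x$ and $h^*(u)\ge x$. If $h(u)<x$, then $h\le x$ on $(0,u]$. Thus $P^-(u)\le x$ and $h^*(u)\le x$. In neither case is $x$ strictly between $h(u)$ and $h^*(u)$.

The open interval between these two values is therefore contained in $I(u)\cap\bigcup_lI(c_l)$. This gives

$$
|U(h^*(u))-U(h(u))|\le\sum_{l=1}^r\nu\big(I(u)\cap I(c_l)\big).
$$

Integrate against $\mathrm d\varphi$. ∎

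### A.3. Proof of Lemma 2

We use the theorem of Hobby and Rice (1965): for an integrable $F:[0,M]\to\mathbb R^d$, there is a $\{\pm1\}$-valued step function $\chi$ with at most $d$ sign changes and $\int\chi F=0$. We take $\chi$ right-continuous.

Let $\check q_i$ and $\hat q_i$ be the pointwise minimum and maximum of $q_{2i-1}$ and $q_{2i}$. They belong to $B$. Replacing each pair by them preserves the sums of $m$ and of $\Psi$. Apply the theorem to

$$
F(i-1+u):=f(\hat q_i(u))-f(\check q_i(u)),\qquad0<u<1,\quad1\le i\le M.
$$

Let $h_i^+(u)$ equal $\hat q_i(u)$ where $\chi(i-1+u)=1$, and $\check q_i(u)$ elsewhere. Let $h_i^-$ make the opposite choice. Then

$$
\sum_im(h_i^\pm)=\frac12\sum_{i=1}^{2M}m(q_i)\pm\frac12\int\chi F=\frac12\sum_{i=1}^{2M}m(q_i),
$$

and

$$
\sum_i\big[\Psi(h_i^+)+\Psi(h_i^-)\big]=\sum_{i=1}^{2M}\Psi(q_i).
$$

Only a switch from $\hat q_i$ to $\check q_i$ can violate monotonicity. Each sign change produces such a switch in at most one of the $2M$ functions $h_i^\pm$. By Lemma 1(b), rearranging all of them loses at most $d\,\theta(B)$ in total and preserves their moments. Keep whichever of the two rearranged families has the larger objective sum, and divide by $M$. ∎

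### A.4. Proof of Theorem 1

The first inequality is immediate. For the second, take a mixture of $q_1,\dots,q_r\in B$ with weights $\alpha_i$ and average moment vector $b$. By Lemma 1(a), some member of $B$ has moments $b$. Any two members of $B$ differ in objective by at most $\operatorname{area}(B)$. This proves the area bound.

Let $M$ be a power of two. Form a list with $\lfloor M\alpha_i\rfloor$ copies of each $q_i$. It is short of $M$ entries by $r'<r$. If $r'>0$, fill it with copies of a member of $B$ whose law mixes the laws of the $q_i$ with weights $(M\alpha_i-\lfloor M\alpha_i\rfloor)/r'$.

The list has average moments exactly $b$. Since $\Psi$ has oscillation at most one, its average objective is at least $\sum_i\alpha_i\Psi(q_i)-r/M$.

Apply Lemma 2 until one function remains. The total loss is at most $d\,\theta(B)(\frac12+\frac14+\cdots)$. We obtain $q\in B$ with

$$
m(q)=b,\qquad\Psi(q)\ge\sum_i\alpha_i\Psi(q_i)-d\,\theta(B)-\frac rM. \tag{7}
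$$

Let $M\to\infty$ and take the supremum over mixtures. ∎

### A.5. Proof of the upper bound in Theorem 2

Each $\widehat V_B$ is concave, and $V=\max_BV_B$ for any finite cover of $\mathsf K$. Theorem 1 and Proposition 1(b), with $k=\lceil\sqrt{3d/\varepsilon}\,\rceil$, give

$$
\log_2N\le6(k-1)\le11\sqrt{d/\varepsilon}.
$$

Theorem 1 and Proposition 1(a), with $k=\lceil2/\varepsilon\rceil$, give $\log_2N\le4/\varepsilon$. ∎

## Appendix B. Proofs for the algorithm and the lower bounds

### B.1. Proof of Lemma 3

Let $\underline g(u)$ be the largest level that is at most $q(u')$ for some node $u'\le u$. Let $\overline g(u)$ be the smallest level that is at least $q(u')$ for some node $u'\ge u$. Use $-\infty$ and $+\infty$, respectively, when there is no such level.

These functions are nondecreasing and constant on pieces, and $\underline g\le q\le\overline g$. Their bracket lies in $B$. It also lies in the canonical bracket of $q$ on the uniform $L$-grid, so its area is at most $2/L$.

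Set $\tilde q:=\operatorname{med}(\underline g,\ell,\overline g)$. Its mean is continuous in $\ell$. On the first piece $\underline g=-\infty$, and on the last piece $\overline g=+\infty$, so the mean tends to $\pm\infty$ as $\ell\to\pm\infty$. Choose $\ell$ to make the mean $\mu$.

Pointwise, $|\tilde q-\ell|\le|q-\ell|$. Since the two means agree, the variance of $\tilde q$ is at most $\sigma^2$. The area bound gives $\Psi(\tilde q)\ge\Psi(q)-2/L$.

By monotonicity, $\{\tilde q=\ell\}$ is a run of pieces. It contains the open piece following the last node at which $q\le\ell$, or the first piece if there is no such node. Outside this run, $\tilde q$ takes level values. ∎

### B.2. Proof of Theorem 3

*Accuracy.* Every feasible $q$ belongs to some $B\in\mathcal B_k$. The function $\tilde q$ of Lemma 3 gives an integral flow in (4), with $Z=\{\tilde q=\ell\}$ and any band $J$ containing $\ell$. That program is accepted at the target $\lfloor L\Psi(\tilde q)\rfloor/L$. The largest accepted target $v^*$ therefore satisfies

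$$
v^*\ge V-3/L.
$$

Conversely, an accepted flow decomposes into $r$ paths, with $r$ polynomial in the size of the graph. Each path, completed by $\ell$ on $Z$, is a staircase in $B$. Their mixture has mean $\mu$, second moment at most $\mu^2+\sigma^2$, and average objective at least $v^*$.

Apply (7) with $d=2$ and the least power of two $M\ge rL$. Since $\theta(B)\le3/L$, we obtain one staircase $q$ with the same two moments as the mixture and $\Psi(q)\ge v^*-7/L$.

Let $\delta:=\mu^2+\sigma^2-\int q^2\ge0$. Choose a rational $\eta_0\in(0,\frac12)$ such that $q$ is constant on $(0,\eta_0)$ and on $(1-\eta_0,1)$, and these intervals have total $\mathrm d\varphi$-mass at most $1/L$. Denote the two constant values by $z_0\le z_1$. Put

$$
H:=1+\frac\delta{\eta_0},\qquad\eta_1:=\frac{\delta}{2H^2+2H(z_1-z_0)}\le\eta_0.
$$

Subtract $H$ on $(0,\eta_1)$ and add $H$ on $(1-\eta_1,1)$. This preserves monotonicity and the mean. It increases the second moment by exactly $\delta$ and lowers $\Psi$ by at most $1/L$. The output is feasible and has objective at least $V-11/L\ge V-\varepsilon$.

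*Running time.* There are at most $64^{k-1}$ brackets. For each, the number and encoding length of the programs (4) are polynomial in $|\mathcal I|$ and $k$. A rational convex quadratic program that is bounded below can be tested for feasibility, and solved exactly, in polynomial time (Kozlov et al. 1980).

In Step 3, $M$ is polynomial. Every staircase takes values among the levels and $\ell$, so it has polynomially many steps. The function $F$ in Appendix A.3 is thus a step function with polynomially many pieces. To find its two cuts, enumerate the pieces containing them and solve a linear feasibility problem in the two cut positions. The Hobby–Rice theorem guarantees that one of these problems is feasible. Rearrangement then amounts to sorting.

The coefficients in these linear problems are differences of the fixed values $x$ and $x^2$, where $x$ is a level or $\ell$. Taking a vertex solution, each round multiplies the common denominator of the jump locations by an integer whose length has one fixed polynomial bound. There are $\log_2M$ rounds, so all numbers retain polynomial length. The numbers in Step 4 also have polynomial length, because $\varphi$ is piecewise linear. ∎

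### B.3. Proof of Proposition 2

We first check the construction. Since $0\le w_i-1/(2i-1)\le2/R$, we have $|1/w_i-(2i-1)|\le8n^2/R$. The recursion gives

$$
|x_i-i|\le8n^3/R,\qquad|x_i^2-i^2|\le24n^4/R<\tfrac14.
$$

Thus $\Delta_i:=x_i^2-x_{i-1}^2$ satisfies

$$
\tfrac12\le\Delta_i\le2n,\qquad\Delta_{i+1}-\Delta_i\ge1. \tag{8}
$$

In particular, the $x_i$ increase, $x_n\le2n$, the ramps are disjoint and lie in $(0,\infty)$, and $\sum_i\pi_i\le\frac12$. All data have length polynomial in that of $(a_1,\dots,a_n)$.

(a) Adding $i$ to $S$ raises $\Psi_0$ by $n^{-2}$ and the second moment by $\pi_i\Delta_i=\kappa$. It raises the mean by

$$
\pi_i(x_i-x_{i-1})=\frac{\kappa}{x_i+x_{i-1}}=\kappa w_i.
$$

The three formulas follow.

(b) Assume $\Psi_0(q)>v_r-n^{-2}$, since otherwise there is nothing to prove. Let $j_i$ be the number of $j\in\{1,\dots,n\}$ with $q(p_i)>x_j-\eta$. Then $\Psi_0(q)\le n^{-2}\sum_ij_i$, so integrality gives

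$$
\sum_ij_i\ge\binom n2+r.
$$

Let $g$ vanish on $(0,p_1)$ and equal $x_{j_i}$ on $[p_i,p_{i+1})$. Put $H_i(j):=\pi_ix_j^2-\kappa j$. Then

$$
H_i(j)-H_i(j-1)=\kappa\,\frac{\Delta_j-\Delta_i}{\Delta_i}.
$$

By (8), $H_i$ is minimized exactly at $j\in\{i-1,i\}$, and every other value exceeds the minimum by at least $\kappa/(2n)$. Therefore

$$
\|g\|_2^2=\sum_iH_i(j_i)+\kappa\sum_ij_i\ \ge\ \rho_r.
$$

The excess over $\rho_r$ is at least $\kappa/(2n)$ unless $g=g_S$ for some $S$ with $|S|=r$.

Wherever $g>0$, monotonicity gives $q\ge g-\eta$. Since $0\le g\le2n$,

$$
0\le\|q-g\|_2^2=\rho_r-\|g\|_2^2+2\langle g,g-q\rangle\le\rho_r-\|g\|_2^2+4n\eta.
$$

Now $4n\eta=\zeta^2/8<\kappa/(2n)$. Hence $g=g_S$ with $|S|=r$, and $\|q-g_S\|_2<\zeta/2$. This gives the bound on the mean. It also gives $\sum_ij_i=\binom n2+r$, so $\Psi_0(q)\le v_r$. ∎

### B.4. Proof of Theorem 4

Take a Subset Sum instance with items $a_1,\dots,a_n$ and target $t$, where $0\le t\le\sum_ia_i$. For all integers $0\le r\le n$ and $0\le h\le nR$, form the instance with data $(U_0,\varphi_0)$ and

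$$
\mu:=\mu_\emptyset+\zeta(Ah+t),\qquad\sigma^2:=\rho_r-\mu^2.
$$

Discard it if $\sigma^2\le0$. This produces $O(n^6)$ instances of polynomial length.

If $a(S)=t$, then (5) shows that $g_S$ is feasible for one of them, with $r=|S|$. Its variance is positive because $g_S$ is not constant. That instance has $V=v_r$.

Conversely, suppose that an instance has $V>v_r-n^{-2}$. Proposition 2(b) gives $|\mu-\mu_S|<\zeta/2$ for some $S$. Both numbers lie in $\mu_\emptyset+\zeta\mathbb Z$, so they are equal. Reducing (5) modulo $A$ gives $a(S)=t$.

Estimates with additive error $\varepsilon=1/(3n^2)$ therefore decide Subset Sum. Since $0\le V\le1$, so do estimates with that relative error. This proves (a).

An algorithm as in (b) would decide Subset Sum with $n$ items in time $2^{o(n)}$ times a polynomial in the input length. No such algorithm exists under ETH (Jansen et al. 2016). ∎

### B.5. Proof of the lower bound in Theorem 2

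Set

$$
D:=\min\Big\{\max\{1,\lfloor d/3\rfloor\},\Big\lfloor\frac1{128\varepsilon}\Big\rfloor\Big\},\qquad
n:=\big\lfloor(8D\varepsilon)^{-1/2}\big\rfloor\ge4.
$$

Use the construction of Section 4.2 with $a_i=3^{i-1}$ and $r=\lfloor n/2\rfloor$. There are $Q:=\binom nr\ge2^{n/2}\ge4$ sets of size $r$.

*One block.* Let $S\ne S'$ have size $r$. We claim that $(\mu_S+\mu_{S'})/2$ is at distance at least $\zeta/2$ from every $\mu_T$. Otherwise (5) forces $\mu_S+\mu_{S'}=2\mu_T$, and hence

$$
a(S)+a(S')\equiv2a(T)\pmod A.
$$

Both sides lie in $[0,A)$, so they are equal. Comparing base-three digits gives $S=S'$, a contradiction. By Proposition 2(b), every nondecreasing function with mean $(\mu_S+\mu_{S'})/2$ and second moment $\rho_r$ has $\Psi_0\le v_r-n^{-2}$.

*Several blocks.* For $e=1,\dots,D$, put $z_e:=4n(e-1)$ and $J_e:=[z_e-n,z_e+3n)$. Extend $J_1$ to $-\infty$ and $J_D$ to $+\infty$, so that these intervals partition $\mathbb R$. Define

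$$
U(x):=\frac1D\sum_eU_0(x-z_e).
$$

Let $\mathrm d\varphi$ put mass $1/(nD)$ at each point $(e-1+p_i)/D$. Use the $3D$ moment functions

$$
D\,(x-z_e)^l\,\mathbf 1_{J_e}(x),\qquad l=0,1,2.
$$

If $D=1$, omit the constant function, which leaves $(x,x^2)$. Add zero functions to reach $d$ components.

Suppose that all moments with $l=0$ equal one. Monotonicity then forces $q(u)\in J_e$ for $(e-1)/D<u<e/D$. The remaining constraints prescribe the first two moments of each function

$$
q_e(s):=q\big((e-1+s)/D\big)-z_e,\qquad0<s<1.
$$

Moreover,

$$
\Psi(q)=\frac1{D^2}\sum_e\big(e-1+\Psi_0(q_e)\big).
$$

For each word $\mathbf S=(S_1,\dots,S_D)$ of sets of size $r$, the choice $q_e=g_{S_e}$ defines a moment vector $b_{\mathbf S}$. By Proposition 2, all $Q^D$ of these vectors have the same value $V^*$.

If two words differ in $h$ positions, their midpoint belongs to $m(\mathsf K)$, by mixing laws. The one-block bound gives

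$$
V\Big(\frac{b_{\mathbf S}+b_{\mathbf S'}}2\Big)\le V^*-\frac{h}{n^2D^2}. \tag{9}
$$

*Counting.* Suppose that $G_1,\dots,G_N$ satisfy Definition 2. Assign each word to an index $i$ with $G_i(b_{\mathbf S})\ge V^*-\varepsilon$. If two words receive the same index, concavity and (9) imply

$$
h\le2\varepsilon n^2D^2\le D/4.
$$

Each index thus receives at most $2^DQ^{D/4}$ words, and

$$
N\ge\big(Q^{3/4}/2\big)^D\ge Q^{D/4}\ge2^{nD/8}.
$$

We have $n\ge\frac45(8D\varepsilon)^{-1/2}$ and $D\ge\min\{d/5,1/(256\varepsilon)\}$. Hence

$$
\log_2N\ge\frac1{10}\sqrt{\frac D{8\varepsilon}}\ge\frac1{500}\min\Big\{\sqrt{\frac d\varepsilon},\frac1\varepsilon\Big\}.
$$

For $f(x)=(x,\dots,x^d)$, repeat the argument with $D=1$, using the full moment vectors of the $g_S$. Additional constraints can only lower the value at a midpoint, so (9) still holds. This gives $\log_2N\ge n/8=\Omega(1/\sqrt\varepsilon)$. ∎
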